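# ℝeal AdaBoost need not generalize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete AdaBoost does not overfit when its weak learner keeps an edge and draws from a simple class, however long it runs. We prove that this fails for real AdaBoost, the standard extension that computes its leveraging coefficients by exact minimization. We give noise-free domains, with polynomially many three-valued attributes and a label equal to the sum of two of them, on which real AdaBoost with any of its three usual greedy weak learners ends up misclassifying 99% of the distribution and never recovers. For real-valued classes, early stopping does not help either. There is a class of constant pseudo-dimension on which exact line search, for every strictly convex potential, can have true risk 99% at every round and every large sample size. We also determine exactly which output sets are safe for real AdaBoost: those that stay away from zero. The closed-form algorithm AdaBoost$_{\mathbb R}$ of Nock and Nielsen generalizes in all these situations.

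*Keywords:* AdaBoost; Boosting; Overfitting; Margins

## 1. Introduction

Boosting turns a learner that barely beats random guessing into one of arbitrary accuracy. Much of the appeal of *discrete* AdaBoost [1], whose weak hypotheses take values $\pm1$, lies in a further property: it need not be stopped. As long as the weak learner keeps an edge, the normalized margin of the vote stays large, and the true risk obeys a bound that does not grow with the number of rounds [12].

*Real* AdaBoost [2,13] admits real-valued weak hypotheses and chooses each coefficient by minimizing the exponential loss. Nock and Nielsen [9] pointed out that algorithms of this kind are much better understood as optimizers than as learners. They proposed AdaBoost$_{\mathbb R}$, which has closed-form coefficients. In their experiments real AdaBoost fitted the sample faster and overfitted more, and they attributed this to its more aggressive updates. The available bounds, however, did not distinguish the two algorithms.

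In this paper, we show that their worst-case behaviors are as far apart as possible, even without noise.

- With the usual greedy weak learners over attributes in $\{-1,0,1\}$, the true risk of real AdaBoost can rise from $\varepsilon$ to $1-\varepsilon$ and stay there. On the same $m$ examples, that of AdaBoost$_{\mathbb R}$ is $O(\sqrt{\ln m/m})$ (Theorem 4).
- When the weak learner receives the weighted sample and draws from a class of bounded pseudo-dimension, exact line search is not a boosting algorithm. This holds for every strictly convex potential and every stopping rule (Theorem 3).
- Real AdaBoost resists overfitting if and only if the permitted outputs are bounded away from zero (Corollary 1). Shrinkage is not a cure (Theorem 2).

These results have a common cause. A hypothesis that is nearly zero on part of the sample can receive an enormous coefficient in return for a modest decrease of the loss. The weights then become so uneven that memorizing a few examples counts as an excellent weak hypothesis.

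Section 2 gives definitions and earlier results. Section 3 treats arbitrary weak learners, Section 4 treats the greedy ones, and Section 5 concludes.

## 2. Definitions and related work

A sample consists of $m$ examples $(\boldsymbol x_i,y_i)\in\mathcal X\times\{-1,+1\}$ drawn independently from a distribution $D$. The *true risk* of $H:\mathcal X\to\mathbb R$ is $\epsilon_D(H)=\Pr_D[yH(\boldsymbol x)\le0]$. Our lower bounds count only strictly negative values of $yH(\boldsymbol x)$, so the convention on ties does not matter.

Weak hypotheses come from a class $\mathcal H$ of functions with values in $\mathbb S\subseteq[-1,1]$. Its *pseudo-dimension* $d$ is the largest number of points that can be given thresholds so that $\mathcal H$ realizes every above/below pattern on them. In particular $d\le\log_2|\mathcal H|$. Given normalized weights $\boldsymbol w_t$, the weak learner *WL* returns some $h_t\in\mathcal H$, whose *edge* is $r_t=\sum_iw_{t,i}y_ih_t(\boldsymbol x_i)$. The *Weak Learning Assumption* (WLA) states that $|r_t|\ge\gamma$ for a fixed $\gamma>0$. Nothing else is assumed of *WL*. This is the reweighting protocol of [9] and, for $\mathbb S=\{-1,+1\}$, the weak-to-strong learning model of [5,7].

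A *potential* is a positive, decreasing, differentiable and strictly convex function $\phi$ on $\mathbb R$. Fig. 1 gives the associated algorithm. Real AdaBoost is the case $\phi(z)=e^{-z}$. We consider runs in which every $\alpha_t$ is finite, as it is in all our constructions. *Shrinkage* by $\tau\in(0,1]$ replaces $\alpha_t$ by $\tau\alpha_t$.

> $H_0\leftarrow0$
> **for** $t=1,2,\dots$ **do**
> &emsp; $w_{t,i}\propto-\phi'(y_iH_{t-1}(\boldsymbol x_i))$, and $h_t\leftarrow WL(\boldsymbol w_t)$
> &emsp; $\alpha_t\leftarrow\arg\min_{\alpha\in\mathbb R}\sum_i\phi\big(y_iH_{t-1}(\boldsymbol x_i)+\alpha y_ih_t(\boldsymbol x_i)\big)$
> &emsp; $H_t\leftarrow H_{t-1}+\alpha_th_t$

*Fig. 1. Boosting by exact line search.*

AdaBoost$_{\mathbb R}$ instead puts $h_t^\star=\max_i|h_t(\boldsymbol x_i)|$, $\mu_t=r_t/h_t^\star$ and $\alpha_t=\operatorname{artanh}(\mu_t)/h_t^\star$. It multiplies $w_{t,i}$ by $(1-\mu_ty_ih_t(\boldsymbol x_i)/h_t^\star)/(1-\mu_t^2)$. From uniform initial weights, inequality (14) of [9] gives

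$$\exp(-y_iH_T(\boldsymbol x_i))\le m\prod_{t\le T}\sqrt{1-\mu_t^2}.\tag{1}$$

The *normalized margin* of $H_T$ is $\min_iy_iH_T(\boldsymbol x_i)/\sum_t|\alpha_t|$. We use the margin bound of Koltchinskii and Panchenko [6], which sharpens those of [12,13], with the standard estimate $O(\sqrt{d/m})$ for the Rademacher complexity when $d\ge1$. For fixed $\theta,\delta\in(0,1)$, with probability at least $1-\delta$, every vote over $\mathcal H$ with normalized margin at least $\theta$ satisfies

$$\epsilon_D(H)=O\Big(\theta^{-1}\sqrt{d/m}+\sqrt{\ln(2/\delta)/m}\Big).\tag{2}$$

Schapire and Singer [13] proved a bound of this form for real-valued hypotheses. It is useful only if the algorithm attains a large margin. Discrete AdaBoost does [12], and Telgarsky [15] obtains margin guarantees for several step-size rules with shrinkage. Zhang and Yu [16] restrict the step sizes in order to prove consistency. Grønlund, Kamma and Larsen [3] observed small margins in experiments with gradient boosting, although with good test accuracy.

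The closest negative results are much milder, or need noise. Discrete AdaBoost can miss the best margin by a constant factor [10]. With an adversarial weak learner it can miss the best sample complexity by a logarithmic factor [5]; see [4] for a tight analysis. Long and Servedio [8] defeat convex potential boosters with label noise, in a setting where the minimizer of the expected loss is itself a bad classifier. In our constructions the labels are clean and the WLA holds with a constant edge.

## 3. Exact line search from the boosting standpoint

### 3.1. Basic properties

We start with the cases in which (2) applies.

**Lemma 1.** *Let $u$ be a finitely supported random variable with $0<\sigma\le|u|\le1$ and $\mathbf Eu\ge\gamma$. Suppose that $Z(a)=\mathbf Ee^{-au}$ has a finite minimizer $\alpha$. Then $\alpha\ge\gamma$ and*

$$\ln(1/Z(\alpha))\ge\tfrac16\min\{\gamma,\sigma\sqrt\gamma\}\,\alpha.$$

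**Proof.** We have $\int_0^\alpha Z''=\mathbf Eu\ge\gamma$, and $Z''\le Z\le1$ on $[0,\alpha]$. Hence $\alpha\ge\gamma$.

Let $\ell=\min\{\alpha,1\}$. Since $|Z'''|\le Z''$, we have $Z''(a)\le\sqrt e\,Z''(a+\ell/2)$, and so $\int_{\ell/2}^\alpha Z''\ge\gamma/(1+\sqrt e)\ge\gamma/3$. Therefore

$$\ln(1/Z(\alpha))\ge1-Z(\alpha)=\int_0^\alpha aZ''(a)\,da\ge\gamma\ell/6.$$

This proves the claim when $\alpha\le\sqrt\gamma/\sigma$.

Otherwise, put $g(a)=Z(\alpha-a)$. Then $g'(0)=0$ and $g''\ge\sigma^2g$, so $g'(a)\cosh\sigma a-\sigma g(a)\sinh\sigma a$ is nondecreasing from $0$. Thus $g(a)/\cosh\sigma a$ is nondecreasing for $a\ge0$, and $1/Z(\alpha)\ge\cosh\sigma\alpha$. Concavity of $\tanh$ on $[0,\infty)$ gives

$$\ln\cosh a\ge\tfrac12a\tanh a.\tag{3}$$

Hence $\ln(1/Z(\alpha))\ge\frac12\sigma\alpha\tanh\sqrt\gamma\ge\frac38\sigma\sqrt\gamma\,\alpha$. □

**Theorem 1.** *Assume the WLA. For AdaBoost$_{\mathbb R}$, let $\theta=\gamma/4$. For real AdaBoost, suppose that $\sigma=\inf_{v\in\mathbb S}|v|>0$ and let $\theta=\min\{\gamma,\sigma\sqrt\gamma\}/12$. Then $H_T$ has normalized margin at least $\theta$ for all $T\ge(\ln m)/(\gamma\theta)$. In particular, (2) holds for all these $T$ simultaneously.*

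**Proof.** We follow the argument of [12]. It suffices to show that $|\alpha_t|\ge\gamma$ and

$$y_iH_T(\boldsymbol x_i)\ge2\theta\sum_t|\alpha_t|-\ln m.$$

For real AdaBoost, $e^{-y_iH_T(\boldsymbol x_i)}\le m\prod_tZ_t$, where $Z_t$ is the factor by which round $t$ multiplies the loss. Lemma 1 then applies to $\pm yh_t$. For AdaBoost$_{\mathbb R}$, we have $|\alpha_t|\ge|r_t|$, and (3) gives $-\frac12\ln(1-\mu_t^2)\ge\frac12\mu_t\operatorname{artanh}\mu_t=\frac12\alpha_tr_t$. Now use (1). □

### 3.2. Real AdaBoost can memorize its sample

In the rest of Section 3, $x$ is uniform on $[0,1]$ and the label is any fixed measurable function $y(x)$. We describe a hypothesis by $u(x)=y(x)h(x)$. Both classes below contain $u\equiv1$, which *WL* returns on any input that we do not specify.

**Theorem 2.** *Let $\mathbb S=-\mathbb S$ contain $1$ and arbitrarily small positive numbers. There is an $\mathbb S$-valued class with $d\le8$ such that, for every shrinkage $\tau\in(0,1]$, some weak learner with $\gamma=1/4$ has the following effect on real AdaBoost. For every $m\ge2$, almost surely, $\epsilon_D(H_T)=1$ for all sufficiently large $T$.*

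**Proof.** Take the functions $u$ equal to $1$ on a closed interval $I$, possibly a point, and to $-\zeta$ elsewhere, with $\zeta\in\mathbb S\cap(0,1/12]$. On nine points, intervals have $46$ traces, and each trace yields at most $10$ patterns as $\zeta$ varies. Since $460<2^9$, we have $d\le8$.

If $I$ has weight $w\in[1/3,1)$, the edge is at least $1/4$ and the step is

$$\alpha=\frac{\tau}{1+\zeta}\ln\frac{w}{\zeta(1-w)}.$$

Relative to the other weights, those in $I$ are multiplied by $(\zeta(1-w)/w)^\tau$. The choice of $\zeta$ makes this factor as small as we wish.

The sample points are almost surely distinct. In a first phase we keep them partitioned into runs of consecutive points, with equal weights inside each run. The runs form a queue, along which the weight per point drops by a factor of at least $2m$ from each run to the next. Initially there is one run. The first run always carries at least $2/3$ of the weight. Let $I$ span its left half, rounded up, and take $\zeta$ so small that this half moves to the back of the queue. Each round either splits a run or moves a singleton to the back, so after finitely many rounds all runs are singletons.

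Call their weights $\omega_1,\dots,\omega_m$, so that $\omega_{j+1}\le\omega_j/2$. From now on we fix $\zeta$ and let $I$ be the point at the front of the queue. Its weight $\omega_j$ is replaced by

$$\omega_{j+m}=\omega_j^{1-\tau}\big(\zeta(\omega_{j+1}+\dots+\omega_{j+m-1})\big)^\tau.$$

Choose $\zeta$ so that $\omega_{m+1}\le\omega_m/2$. The right-hand side is monotone and homogeneous of degree one, so by induction $\omega_{j+1}\le\omega_j/2$ for all $j$. Thus $w\ge1/2$ and $\alpha\ge\tau$ in every round. Outside the sample, $yH_T$ decreases by at least $\tau\zeta$ per round. □

### 3.3. No potential and no stopping rule gives a boosting algorithm

In Theorem 2 one could have stopped early. The next result removes this possibility. Its class hides information in small perturbations of a monotone family, an idea that goes back to Sontag's networks of infinite VC dimension [14]. The work lies in making exact line search expose these perturbations at every round.

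**Theorem 3.** *For every integer $k\ge4$ there is a class with $d\le3k$ such that, for every potential $\phi$, some weak learner with $\gamma=1/(2k)$ has the following effect on the algorithm of Fig. 1. For every $m$, with probability at least $1-ke^{-m/k}$,*

$$\epsilon_D(H_T)\ge1-3/k\qquad\text{for all }T\ge1.$$

**Proof.** Enumerate as $F_1,F_2,\dots$ the finite unions of rational intervals of total length at most $1/k$. Let $g_l$ equal $1-4^{-l}$ on $F_l$ and $1-2\cdot4^{-l}$ elsewhere. Then $g_1\le g_2\le\cdots$ pointwise.

Split $[0,1]$ into $k$ equal cells. Our class consists of the functions $u$ that, on each cell, coincide with a constant in $[-1,1]$ or with some $g_l$. A totally ordered family has at most five patterns on four points. Our class therefore has at most ten patterns on four points of one cell, and $d\le3k$.

With the stated probability, every cell $j$ holds $n_j\ge1$ examples. Fix some $F=F_l$ that contains the sample. Let $a\ge3/4$ and $a'<a$ be the two values of $g_l$, and let $\kappa=1-a'/a$. On cell $j$, the function $yH_t$ will take one value $f_j$ inside $F$ and one value $\tilde f_j\le f_j$ outside $F$.

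Put $\psi=-\phi'$. This function is positive, continuous and decreasing. Moreover, $z\psi(z)\le2(\phi(z/2)-\phi(z))\to0$ as $z\to\infty$.

*One round.* Let $A$ be a cell of largest weight, and let $B$ and $C$ be two other cells. Given $M>0$, define $z>0$ by

$$n_AM\psi(f_A+M)+n_B\psi(f_B+1)=n_Cz\,\psi(f_C-z).\tag{4}$$

The right-hand side increases from $0$ to $\infty$, so $z$ exists. It stays bounded as $M\to\infty$. The weak learner returns the function $u$ equal to $g_l$ on $A$, to $a/M$ on $B$, to $-az/M$ on $C$, and to $0$ elsewhere. For large $M$, this function belongs to the class and has edge at least $1/(2k)$.

By (4) and strict convexity, the line search returns $\alpha=M/a$. Thus $f_A,f_B,f_C$ change by $M,1,-z$ respectively. The difference $f_A-\tilde f_A$ grows by $\kappa M$, and the other differences are unchanged.

*The following round.* As $M\to\infty$, the new values of $f_j$ for $j\ne A$ stay bounded. So for large $M$, cell $A$ is no longer of largest weight, and we give it the role of $C$ in the following round. Let $z'$ be the value of $z$ in that round. Whatever its other parameters, (4) gives

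$$m\,z'\,\psi(f_A+M-z')\ge c,$$

where $c>0$ does not depend on $M$ and $f_A$ is the value before the two rounds. If $f_A+M-z'\ge\kappa M$, the left-hand side is at most $m(f_A+M)\psi(\kappa M)$, which tends to $0$. We can therefore fix $M$ so large that $f_A+M-z'<\kappa M$. Then $\tilde f_A<0$ at the end of the following round.

*The schedule.* In round 1, let $C$ be the union of all cells other than $A_1$ and $B_1$. These cells become negative. In round $t+1$, take $C_{t+1}=A_t$. Keep $B_{t+1}=B_t$ unless $B_t=A_{t+1}$, in which case take any third cell. By induction, after round $t$ every cell other than $A_t$ and $B_t$ has $\tilde f_j<0$. The true risk is at least $1-2/k-1/k$.

Finally, we may take each $M$ so large that the new weight of $A$ is smaller than all earlier cell weights. The weight vectors of different rounds are then distinct, so *WL* is a function of the weighted sample alone. □

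Theorem 3 covers the exponential and logistic losses. It defeats even a stopping rule that knows the true risks. By Theorem 1, AdaBoost$_{\mathbb R}$ strongly learns with every weak learner over the same class.

## 4. Overfitting with the usual weak learners

The weak learners of Section 3 are adversarial. We now let the algorithm choose its own hypotheses, by exhaustive search over attributes $x_1,\dots,x_n\in\{-1,0,1\}$. The value $0$ may be read as an abstention or as a missing value.

For a given attribute, let $W_u^y$ be the weight of the examples with label $y$ and $yx_j=u$, and let $W_u=W_u^++W_u^-$. The three usual versions of real AdaBoost [13] select an attribute that minimizes, respectively,

$$\begin{aligned}
&\text{(E)}&&W_0+2\min\{W_1,W_{-1}\},\\
&\text{(Z)}&&W_0+2\sqrt{W_1W_{-1}},\\
&\text{(P)}&&2\sqrt{W_0^+W_0^-}+2\sqrt{W_1^+W_{-1}^-}+2\sqrt{W_{-1}^+W_1^-}.
\end{aligned}$$

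Ties are broken by any fixed order. In each line we call the first summand the *abstention term* and the rest the *error term*.

Version (E) maximizes the absolute edge and version (Z) minimizes the next loss. Both add $\frac12\ln(W_1/W_{-1})\,x_j$ to the vote. Version (P) uses domain-partitioning stumps [2,13]: on each leaf $\{x_j=v\}$ it adds the half log-odds $c_v$ of the weighted labels.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. For every sufficiently large $m$ there is a distribution $D$, with $n=m^{O_\varepsilon(1)}$ attributes and $y=x_1+x_2$, such that the following holds with probability at least $1-1/m$. For each of (E), (Z) and (P), the average exponential loss of $H_T$ on the sample is at most $2^{-T}$, and*

$$\epsilon_D(H_1)\le\varepsilon,\qquad\epsilon_D(H_T)\ge1-\varepsilon\quad\text{for all }T\ge m.$$

*The same holds with $n\le3m$ if $1-\varepsilon$ is replaced by $\Omega_\varepsilon(1/\ln m)$.*

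The edges of $x_1$ and $x_2$ always sum to $1$, so an edge-maximizing weak learner has $\gamma=1/2$. By Theorem 1, AdaBoost$_{\mathbb R}$ with this weak learner has true risk $O_\varepsilon(\sqrt{\ln m/m})$ for all $T\ge16\ln m$.

In the proof, a rare part of the domain forms a queue like that of Theorem 2, and this queue dictates the greedy choice. The steps grow by a factor $3/2$ per round. At first, each round removes one member of the queue and prepares two. Once the queue has length of order $m/\ln m$, it starts to cycle. Each round of the cycle then damages an unsampled piece of the rest of the domain.

### 4.1. The domain

Let $\lambda=3/2$ and $\rho=\varepsilon/100$. We fix the following constants in order: a small absolute $\eta>0$, an integer $R$ with $2\cdot1.4^{2-R}\le\eta/10$, a large absolute $U$, and a small $c=c(\varepsilon)>0$. Put $K=2\lfloor cm/\ln m\rfloor$ and $g=\lceil2m/K\rceil$, and let $B>g$ be an integer. We assume that $m$ is large, so that in particular $K\ge R$.

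For an integer $q$, let $E(q)=\{q,q-2,q-4,\dots\}$. To each $1\le i\le2K$ we attach two sets of integers, where $q=\lceil i/2\rceil-R$:

| $i$ | Set $J$ | $\sum_{s\in J}\lambda^{s-q}$ |
|---|---|---|
| odd | $E(q)\setminus\{q-4\}$ | $1.602\ldots$ |
| odd | $E(q+1)\setminus\{q-1,q-3\}$ | $1.737\ldots$ |
| even | $E(q)$ | $1.8$ |
| even | $E(q+1)\setminus\{q-1\}$ | $2.033\ldots$ |

One of the two sets consists of even integers and the other of odd integers. We call them $J(i,0)$ and $J(i,1)$. Since $1.602\lambda>2.4$, both sums $\sum_{s\in J}\lambda^s$ for $i+1$ exceed both sums for $i$ by a factor of at least $1.03$.

An example is generated from a hidden *state* and an independent uniform label $y$. Each attribute equals $y$ times a function $u$ of the state. There are three kinds of states:

- *Stair* $i$, for $1\le i\le2K$, consists of the two states $(i,p)$ with parity $p\in\{0,1\}$.
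- *Sentinel* $i$, for $0\le i\le2K$, is a single state, of parity $0$.
- *Block* $i$, for $K<i\le2K$, consists of the states $(i,p,b)$ with parity $p\in\{0,1\}$ and $1\le b\le B$. The blocks together form the *bulk*.

The attributes are as follows, with $u=0$ wherever it is not specified.

- The attributes $x_1$ and $x_2$ have $u=1$ on the states of parity $0$ and $1$ respectively. Hence $y=x_1+x_2$.
- The *starter* has $u=1$ on the bulk and $u=-1$ on sentinel $0$.
- For $1\le j\le K$ there is one attribute of *index* $j$. For $K<j\le2K$ there is one attribute of index $j$ for each $F\subseteq\{1,\dots,B\}$ of size $B-g$.

An attribute of index $j$ has $u=-1$ on sentinel $j$ and $u=1$ on the other sentinels. It has $u=1$ on $(i,p)$ if

$$j\in J(i,p),\quad\text{or}\quad j=i,\quad\text{or}\quad(i\le K,\ j>i\text{ and }j\equiv p\bmod2).$$

On $(i,p,b)$ it has the same value as on $(i,p)$, except that $u=-1$ when $j=i$ and $b\in F$. These exceptional states are its *defect*. We record the property that will determine the greedy choice:

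$$\text{every attribute that is not of index }i\text{ vanishes on a state of stair }i.\tag{5}$$

Give $(i,p)$ the *initial height* $\sum_{s\in J(i,p),\,s\le0}U\lambda^s$. Give every other state the initial height $\sum_{s\le0}U\lambda^s=3U$. For $i\ge1$, sentinel $i$ and each state of stair $i$ have probability

$$\rho\Big(\frac1{i^2}+\frac1{2K}\Big)e^{-\text{initial height}}.$$

Sentinel $0$ has probability $\rho^2e^{-6U}$. These probabilities sum to at most $10\rho$. The remaining mass is uniform on the bulk.

If $c$ is small enough, Chernoff bounds show that the following holds with probability at least $1-1/m$:

- For each label, every state outside the bulk and each parity class of the bulk has frequency within 10% of its probability.
- Every block holds at most $g$ examples.

Fix such a sample. Call an indexed attribute *clean* if its defect contains no example. Every index has a clean attribute, and the clean attributes of one index coincide on the sample.

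### 4.2. The run

We treat the three versions together. For (E) and (Z), let $\alpha^+=\alpha^-=\frac12\ln(W_1/W_{-1})$. For (P), let

$$\alpha^y=y(c_y-c_0)=\frac12\ln\frac{W_1^y}{W_0^y}+\frac12\ln\frac{W_0^{-y}}{W_{-1}^{-y}},\tag{6}$$

and leave the constant $c_0$ out of the vote when computing weights. This multiplies the weights of each label by a common factor, which changes neither the minimizer of (P) nor (6). In all three versions, a round then adds $\alpha^y$, $0$ or $-\alpha^{-y}$ to $yH$, according to whether $u$ is $1$, $0$ or $-1$.

*The first round.* Under uniform weights, the criterion of the starter is at most $13\rho$. Every other attribute vanishes on a parity class of the bulk, apart from at most one block, so its abstention term is at least $0.4$. The starter is therefore selected. It classifies the bulk correctly, so $\epsilon_D(H_1)\le\varepsilon$. Its steps are $\alpha^y=\ln(1/\rho)+3U+O(1)$.

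We number the *subsequent* rounds $t=1,2,\dots$ and call their steps $\alpha_t^y$. The *height* of an example is its initial height plus the increments of these rounds. Divide the unnormalized weights by $\rho m$. Each weight is then a fixed *coefficient* times $e^{-\text{height}}$. By our choice of probabilities, there is an absolute constant $C_0$, independent of $U$ and $\rho$, with these properties:

- The coefficients sum to at most $C_0$.
- For $i\ge1$ and each label, sentinel $i$ and each state of stair $i$ have total coefficient at least $1/(C_0i^2)$.
- Each bulk example has coefficient at least $1/(C_0m)$.

Introduce fictitious steps $\alpha_s^y=U\lambda^s$ for $s\le0$. They account for the initial heights. Put

$$S_t^y=\sum_{s<t}\alpha_s^y,\qquad S_t=(S_t^++S_t^-)/2.$$

Let $i(t)=t$ for $t\le2K$, and $i(t)=i(t-K)$ afterwards. Since $K$ is even, $i(t)\equiv t\bmod2$.

**Lemma 2.** *Every round $t\ge1$ selects a clean attribute of index $i(t)$, multiplies the loss by at most $1/2$, and satisfies*

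$$|\alpha_t^y-S_t^{-y}/2|\le\eta S_t\qquad\text{for both }y.\tag{7}$$

**Proof.** The fictitious steps satisfy (7) with no error. Assume the lemma for all rounds before $t$.

*Step 1: the past steps are nearly geometric.* For $s<t$, (7) gives

$$S_{s+1}=(\lambda\pm\eta)S_s,\qquad|S_{s+1}^+-S_{s+1}^-|\le\tfrac12|S_s^+-S_s^-|+2\eta S_s.$$

Hence $S_s^y=(1\pm2\eta)S_s$ for $s\le t$, and $\alpha_s^y=(\frac12\pm2\eta)S_s$ for $s<t$. For $s<r\le t$, the ratio $\alpha_s^y/S_r$ therefore lies between $(\frac12-2\eta)(\lambda+\eta)^{s-r}$ and $(\frac12+2\eta)(\lambda-\eta)^{s-r}$. Summing the geometric series gives

$$\sum_{s<r}\big|\alpha_s^y-\tfrac12\lambda^{s-r}S_r\big|=O(\eta)S_r,\tag{8}$$

with an absolute implied constant. The choice of $R$ also gives

$$\sum_{s\le r-R+1}(\alpha_s^++\alpha_s^-)=2S_{r-R+2}\le\eta S_r/10.\tag{9}$$

Stairs $i(t)$ and $i(t+1)$ have received only steps with $s\le t-R+1$. By (9), their heights are at most $\eta S_t/10$. Any earlier round of index $i(t)$ has $s\le t-K$. So sentinel $i(t)$, with label $y$, has height within $\eta S_t/10$ of $S_t^y$.

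*Step 2: stair $i(t)$ is the lowest.* Fix a label, and let $\beta\le\eta S_t/10$ be the larger of the two heights in stair $i(t)$. We claim that every example with this label outside stair $i(t)$ and block $i(t)$ has height at least $1.01\beta$. The following cases cover all such examples.

(a) A sentinel is lowered at most once in any $K$ consecutive rounds. By (8), its height is at least $\big(1-\frac{2/3}{1-\lambda^{-K}}-O(\eta)\big)S_t\ge S_t/4$.

(b) Consider $(i,p)$ with $i\le K$ and $i<t$, or with $\max J(i,p)\ge t$. This state has received one of the last six steps, possibly a fictitious one. Its height is at least $S_t/30$.

(c) Let $t<i\le2K$ and $\max J(i,p)<t$. The height of $(i,p)$ is the sum of the steps in $J(i,p)$. By (8), it equals $(1+O(\eta))S_q/2$ times the entry in the table. The same holds for stair $t$. By the table and $S_{q+1}\ge(\lambda-\eta)S_q$, the height of $(i,p)$ is at least $(1.03-O(\eta))\beta$.

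(d) Let $K<i<t\le2K$. Stair $i$ has received step $i$, so its heights are at least $0.4S_{K+1}$. By (9), $\beta\le\eta S_{K+1}/10$.

(e) Let $t>2K$, $i>K$ and $i\ne i(t)$. Stair $i$ has received a step $s>t-K$, so its heights are at least $0.7S_{t-K}$. Stair $i(t)$ has received step $t-K$, and (9) with $r=t-K$ covers its other steps. Hence $\beta\le0.6S_{t-K}$.

(f) Only clean attributes have been used. An example in state $(i,p,b)$ has therefore received the same increments as $(i,p)$. Its height exceeds that of $(i,p)$ by an amount in $[0,3U]$.

This proves the claim when $\eta$ is small enough.

Stair $i(t)$ has received a step $s\ge t/2-R$, so $\beta\ge0.8U\lambda^{-R}1.4^{t/2}$. We fix $U$ so that this lower bound implies, for every $t\ge1$,

$$\beta\ge100\ln\big(100C_0^2(t+1)^2\big).\tag{10}$$

Let $\omega^y$ be the smaller of the weights of the two states of stair $i(t)$ with label $y$. Then $\omega^y\ge e^{-\beta}/(C_0t^2)\ge e^{-\eta S_t/5}$. By the claim and (10), the examples with label $y$ outside stair $i(t)$ and block $i(t)$ weigh at most $C_0e^{-1.01\beta}\le\omega^y/100$ in total.

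*Step 3: the selection.* Consider a clean attribute of index $i(t)$. It has $u=1$ on stair $i(t)$ and on the examples of block $i(t)$. By (5), it vanishes on a state of stair $i(t+1)$. The only examples on which $u=-1$ are those of sentinel $i(t)$. Steps 1 and 2 thus give

$$W_0^y\le\frac{\omega^y}{100},\qquad|\ln W_1^y|,\ |\ln W_0^y|,\ |\ln W_{-1}^y+S_t^y|\le\frac{\eta S_t}5.\tag{11}$$

In each version, its error term is at most $e^{-S_t/3}\le\min_y\omega^y/100$.

An attribute that is not of index $i(t)$ has $W_0^y\ge\omega^y$ for both labels, by (5). Its abstention term alone exceeds the criterion of the clean attribute.

An unclean attribute of index $i(t)$ has the same abstention term as the clean one. It has $W_1^y\ge\omega^y$ for both labels and, by (f), $W_{-1}^y\ge e^{-3U-\eta S_t/10}/(C_0m)$ for some label. Such attributes exist only for $t>K$, when $S_t\ge1.4^K$ is far larger than $\ln m$. Their error term is therefore at least $e^{-S_t/4}$, and they also lose.

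So a clean attribute of index $i(t)$ is selected. Substituting (11) into the formula for the step gives (7).

The loss is multiplied by criterion (Z) divided by the total weight in the first two versions. In the third, the factor is at most criterion (P) divided by $2\sqrt{\omega^+\omega^-}$. By (11), both factors are below $1/2$. □

**Proof of Theorem 4.** The bound on the loss follows from the first round and Lemma 2. Since ties are broken by a fixed order, each index $i>K$ always uses the same defect.

Let $t\ge2K$ and $r=t-K+1$. Consider a state in one of these defects after round $t$. It has gained $O_\varepsilon(1)$ from the starter and, by (9), at most $\eta S_r/10$ from $J(i,p)$. It has lost at least $0.45S_r$ in the last round of index $i$.

For (P) we must restore the sum $\Gamma$ of the omitted constants. After round $t$, the two labels have equal true weight on the leaf $\{x_j=0\}$. Hence $\Gamma=\frac12\ln(W_0^+/W_0^-)$. This leaf contains a state of stair $i(t+1)$, whose height is at most $0.6S_r$ by case (e) applied to round $t+1$. Thus

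$$\frac{e^{-0.6S_r}}{4C_0K^2}\le W_0^y\le C_0,\qquad\text{and so}\qquad|\Gamma|\le0.35S_r.$$

In all three versions, therefore, $yH<0$ on all $K$ defects. Since $2K+1\le m$, for every $T\ge m$ we obtain

$$\epsilon_D(H_T)\ge(1-10\rho)(1-g/B).$$

The number of attributes is $n=3+K+K\binom Bg$, and $g=O_\varepsilon(\ln m)$. Taking $B=\lceil2g/\varepsilon\rceil$ proves the first statement. Taking $B=g+1$ proves the second. □

Say that real AdaBoost *resists overfitting on* $\mathbb S$ if, for all $\gamma,\varepsilon,\delta$, there is a polynomial $P$ with the following property. For every $\mathbb S$-valued class, every distribution, every weak learner satisfying the WLA and every $m\ge P(d)$, we have $\limsup_T\epsilon_D(H_T)\le\varepsilon$ with probability at least $1-\delta$.

**Corollary 1.** *Let $\mathbb S=-\mathbb S$ and $1\in\mathbb S\subseteq[-1,1]$. Real AdaBoost resists overfitting on $\mathbb S$ if and only if $\inf_{v\in\mathbb S}|v|>0$.*

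**Proof.** Theorem 1 gives sufficiency. If $0\in\mathbb S$, use version (E) in Theorem 4, where $\gamma=1/2$ and $d=O(\ln m)$. If $0\notin\mathbb S$ and the infimum is zero, use Theorem 2. □

### 4.3. Discussion

#### 4.3.1. Margins

The margin $\tanh(yH_T(\boldsymbol x)/2)$ studied in [9] is not normalized by the coefficients. In Theorem 4 it tends to $1$ on every training example and to $-1$ on most of the distribution. This is an extreme form of the test margin graphs that Nock and Nielsen associated with overfitting.

Their proof that AdaBoost$_{\mathbb R}$ is a boosting algorithm combines fast consistency with VC bounds for linear separators. Real AdaBoost satisfies the same consistency bound. Theorem 3 therefore shows that this argument is insufficient for general real-valued classes under reweighting. Theorem 1 supplies what is needed.

#### 4.3.2. Computations and safeguards

Our lower bounds are worst-case statements in exact arithmetic, and the constants in Theorem 4 are large. They do not apply when coefficients are capped, or when leaf values are smoothed so as to be $O(\ln m)$. Schapire and Singer [13] recommended smoothing, both for numerical reasons and because they suspected that very large confidences might overfit. Theorem 4 confirms that suspicion.

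For a finite class, stopping after $O(\gamma^{-2}\ln m)$ rounds also prevents overfitting, by a VC bound. Theorem 3 shows that this safeguard does not extend to bounded pseudo-dimension. It does work if the weak learner sees only a small resample in each round, by the compression argument of [11, Chapter 4].

## 5. Conclusion

Real AdaBoost and AdaBoost$_{\mathbb R}$ coincide on binary hypotheses and satisfy the same standard bound on training error. Only AdaBoost$_{\mathbb R}$ keeps the generalization guarantee of discrete AdaBoost. Adding the single output value $0$ is enough to destroy that guarantee for exact line search, even with clean labels and an optimal weak learner. We leave open whether Theorem 4 extends to stumps with two leaves, and whether the dependence on $\sigma$ in the risk bound of Theorem 1 is optimal.

## References

[1] Y. Freund, R.E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, Journal of Computer and System Sciences 55 (1997) 119–139.

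[2] J. Friedman, T. Hastie, R. Tibshirani, Additive logistic regression: A statistical view of boosting, Annals of Statistics 28 (2000) 337–374.

[3] A. Grønlund, L. Kamma, K.G. Larsen, Margins are insufficient for explaining gradient boosting, in: Advances in Neural Information Processing Systems 33, 2020.

[4] M.M. Høgsgaard, Tight generalization bound for AdaBoost, arXiv:2607.26838, 2026.

[5] M.M. Høgsgaard, K.G. Larsen, M. Ritzert, AdaBoost is not an optimal weak to strong learner, in: Proc. of the 40th International Conference on Machine Learning, 2023.

[6] V. Koltchinskii, D. Panchenko, Empirical margin distributions and bounding the generalization error of combined classifiers, Annals of Statistics 30 (2002) 1–50.

[7] K.G. Larsen, M. Ritzert, Optimal weak to strong learning, in: Advances in Neural Information Processing Systems 35, 2022.

[8] P.M. Long, R.A. Servedio, Random classification noise defeats all convex potential boosters, Machine Learning 78 (2010) 287–304.

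[9] R. Nock, F. Nielsen, A ℝeal generalization of discrete AdaBoost, Artificial Intelligence 171 (2007) 25–41.

[10] C. Rudin, I. Daubechies, R.E. Schapire, The dynamics of AdaBoost: Cyclic behavior and convergence of margins, Journal of Machine Learning Research 5 (2004) 1557–1595.

[11] R.E. Schapire, Y. Freund, Boosting: Foundations and Algorithms, MIT Press, 2012.

[12] R.E. Schapire, Y. Freund, P. Bartlett, W.S. Lee, Boosting the margin: A new explanation for the effectiveness of voting methods, Annals of Statistics 26 (1998) 1651–1686.

[13] R.E. Schapire, Y. Singer, Improved boosting algorithms using confidence-rated predictions, Machine Learning 37 (1999) 297–336.

[14] E.D. Sontag, Feedforward nets for interpolation and classification, Journal of Computer and System Sciences 45 (1992) 20–48.

[15] M. Telgarsky, Margins, shrinkage, and boosting, in: Proc. of the 30th International Conference on Machine Learning, 2013.

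[16] T. Zhang, B. Yu, Boosting with early stopping: Convergence and consistency, Annals of Statistics 33 (2005) 1538–1579.
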